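# The deficiency of randomisation designs for binary v-structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuipers and Moffa [arXiv:2503.14242] found that causal effect estimators for a binary v-structure compare in the same way whether the treatment is sampled at random or block randomised. Here we compare the designs themselves, over all decision problems with payoffs in $[0,1]$. The covariate has a fixed number of levels, and all probabilities are bounded away from 0 and 1. We compute the exact $N^{-1/2}$ term of the Le Cam deficiency between any two designs which ignore the outcomes, share a target allocation, and have imbalances converging in law and in first absolute moment. The term vanishes exactly when the design in use is asymptotically at least as *imbalanced* as its competitor, in the convex order. For a binary covariate and treated fraction $\xi$, block randomisation can lose $(1+o(1))/(e\sqrt{2\pi\xi(1-\xi)N})$ against random sampling, while the largest loss in the other direction is of order $1/N$. This last bound fails if outcomes may be rare.

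## 1. Recap

Kuipers and Moffa (2022, 2025) study the binary v-structure $X\to Y\leftarrow Z$ and two estimators of the effect of $X$ on $Y$: $R$ from raw conditionals and $M$ from marginalisation. They treat two designs for $N$ units. In the random design $\mathcal D_{\rm ran}$ each unit is treated independently with probability $\xi$. In the fixed design $\mathcal D_{\rm fix}$ (block, or complete, randomisation) a uniformly random set of $\xi N$ units is treated.

Their asymptotic expressions for the differences between $V[R]$, $V[M]$ and the covariance $C[R,M]$ agree for the two designs. We ask how far apart the designs can be when the data may be used for any purpose, and which one is then ahead.

We allow $Z$ to have any fixed number $k\ge2$ of levels, with probabilities $p=(p_z)$. For each cell $j=(x,z)$ we write $\mu_j=P(Y=1\mid X=x,Z=z)$. We fix $0<\xi<1$ and $0<\epsilon<1/k$, and let $\theta=(p,\mu)$ range over
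$$
\Theta=\{p_z\ge\epsilon \text{ for all } z,\quad \epsilon\le\mu_j\le1-\epsilon\text{ for all } j\}.
$$
Whenever $\mathcal D_{\rm fix}$ appears, $\xi$ is rational and $N$ runs over the values for which $\xi N$ is an integer.

A *design* is any known rule which assigns treatments using only the values of $Z$ and external randomness. Let $n_z$ count the units at level $z$, $m_j$ those in cell $j$, and $S_j$ those in cell $j$ with $Y=1$. The law of $m$ given $n$ is free of $\theta$. Given $m$, the $S_j$ are independent ${\rm Bin}(m_j,\mu_j)$ variables, and $(m,S)$ is sufficient.

Comparisons of variances generally favour balance, by a relative amount of order $1/N$. See Miratrix et al. (2013) for stratification and Bening (2016) for random sample sizes. In a finite population, on the other hand, independent assignment is minimax for estimating the average effect (Hull, 2026; Sudijono et al., 2026). These results concern particular decision problems.

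The closest work covering all problems compares two fixed sample sizes (Le Cam, 1974; Helgeland, 1982; Mammen, 1986; Axelrod et al., 2022). It shows that $r$ additional observations are worth order $r/N$. Applied cell by cell, this bounds the loss in either direction between our two designs by $O(N^{-1/2})$, without distinguishing them.

## 2. A comparison of designs

A decision problem consists of a prior on $\Theta$, a set of actions, and a payoff in $[0,1]$ depending on $\theta$ and the action. Let ${\rm val}(\mathcal D)$ be the best expected payoff under the design $\mathcal D$. The most we can lose by using $\mathcal D$ instead of $\mathcal D'$ is the deficiency
$$
\delta(\mathcal D,\mathcal D')=\sup_{\text{problems}}\{{\rm val}(\mathcal D')-{\rm val}(\mathcal D)\}.
$$
The supremum is taken separately for each $N$. By the randomisation criterion (Le Cam, 1964; Torgersen, 1991, Chapter 6), finite action sets suffice. Moreover $\delta$ is the smallest total variation error, uniformly over $\Theta$, with which data from $\mathcal D$ can be turned into data from $\mathcal D'$.

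**The imbalance.** We define $W_z=\sqrt N(m_{1z}/n_z-\xi)$, with $W_z=0$ if $n_z=0$. Writing $\xi_1=\xi$ and $\xi_0=1-\xi$, the cell sizes are
$$
m_{xz}=\xi_xn_z\Big(1+\frac{w_{xz}}{\sqrt N}\Big),\qquad w=JW,\qquad (JW)_{1z}=\frac{W_z}{\xi},\quad (JW)_{0z}=-\frac{W_z}{1-\xi}.
$$
We call a design *regular* if, whenever $n/N$ tends to a point $p$ of the open simplex, the law of $W$ given $n$ converges to a law $\Lambda_p$ in the 1-Wasserstein distance. This means convergence in distribution together with convergence of the first absolute moments. By a diagonal argument, $\Lambda_p$ is then continuous in $p$ and the convergence is uniform on compact sets.

The random and fixed designs are regular. Their limits are centred normal, with covariances
$$
\Sigma_{\rm ran}=\xi(1-\xi)\,{\rm diag}(1/p_z),\qquad \Sigma_{\rm fix}=\Sigma_{\rm ran}-\xi(1-\xi)\mathbf 1\mathbf 1^{\top}. \tag{1}
$$

**The slopes.** Let $G$ be standard normal in $\mathbb R^{2k}$, with law $\gamma$. An *ellipsoid* will mean a set $A=\{v:\sum_j a_jv_j^2\le1\}$ with all $a_j>0$. Let $\Gamma_A(r)$ be the $\gamma$-measure of $A$ after its $j$th axis is stretched by $\sqrt{r_j}$, for every $j$. The gradient of $\Gamma_A$ at $r=\mathbf 1$ has entries
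$$
\beta_j(A)=\tfrac12E\big[(1-G_j^2)1_A(G)\big]\ge0 .
$$
For $t\in[0,1]$, let $K_t$ be the closed convex hull of $0$ and all $\beta(A)$ with $\gamma(A)=t$. Let $\mathcal H_t$ consist of the maxima of finitely many affine functions on $\mathbb R^{2k}$ with gradients in $K_t$. For $W\sim\Lambda$ and $W'\sim\Lambda'$ we set
$$
d(\Lambda,\Lambda')=\sup_{0\le t\le1}\ \sup_{h\in\mathcal H_t}\big\{E[h(JW')]-E[h(JW)]\big\}.
$$
The sets $K_t$ are uniformly bounded, so $d$ is Lipschitz in the Wasserstein distance. Suprema of this type are familiar as duals of barycentric transport costs (Gozlan et al., 2017).

We write $\Lambda'\le_{\rm cx}\Lambda$ if $E[f(W')]\le E[f(W)]$ for every convex $f$.

**Theorem 1.** *On $\Theta$, for any two regular designs with the same $\xi$ and with limits $\Lambda_p$ and $\Lambda'_p$,*
$$
\lim_{N\to\infty}\sqrt N\,\delta(\mathcal D,\mathcal D')=\max_{p:\ p_z\ge\epsilon}d(\Lambda_p,\Lambda'_p). \tag{2}
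$$
*The limit is zero if and only if $\Lambda'_p\le_{\rm cx}\Lambda_p$ for all such $p$.*

Reducing the limiting imbalance in the convex order therefore gains nothing of order $N^{-1/2}$ in any problem, and it loses that order in some problems. For the two designs of Section 1 we can be explicit.

**Theorem 2.** *On $\Theta$, with $\kappa_k=(k/2)^{k/2}e^{-k/2}/\Gamma(k/2)$,*
$$
\lim_{N\to\infty}\sqrt N\,\delta(\mathcal D_{\rm fix},\mathcal D_{\rm ran})=\frac{\kappa_k}{\sqrt{2\pi\xi(1-\xi)}} . \tag{3}
$$
*In the other direction, there are constants $c,C>0$, depending on $k$, $\xi$ and $\epsilon$, such that for large $N$*
$$
\frac cN\le\delta(\mathcal D_{\rm ran},\mathcal D_{\rm fix})\le\frac CN . \tag{4}
$$

For the binary v-structure $\kappa_2=1/e$. The limit in (3) is then about $0.294$ for $\xi=\frac12$ and $0.311$ for $\xi=\frac13$.

## 3. Computing the deficiency

Viewed as a function of the cell sizes, the value of a problem behaves like a maximum of smooth functions. It can have convex kinks, where a random imbalance gains order $N^{-1/2}$, but it cannot have concave ones. We show that its local shapes are the functions in $\mathcal H_t$.

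Below, $C$ without arguments is a constant which may change from line to line, and $\phi$ is the standard normal density.

We first record that the support function of $K_t$ is
$$
c_t(u)=\max\Big\{\tfrac12E\Big[f(G)\sum_ju_j^+(1-G_j^2)\Big]:\ 0\le f\le1,\ E[f(G)]=t\Big\}. \tag{5}
$$
Indeed $\beta(A)\cdot u\le\beta(A)\cdot u^+\le c_t(u)$, and $0\le c_t(u)$ by taking $f=t$. Conversely, suppose $u^+\neq0$ and $0<t<1$, the other cases being trivial. By the Neyman–Pearson lemma, the maximum in (5) is attained by the indicator of a set $\{\sum_ju_j^+v_j^2\le\text{const}\}$. This set is a limit of ellipsoids of measure $t$, so its vector $\beta$ lies in $K_t$. That vector vanishes wherever $u_j\le0$, and hence $\beta\cdot u=c_t(u)$.

By raising or lowering $f$ and using the Cauchy–Schwarz inequality, we also have
$$
|c_t(u)-c_{t'}(u)|\le C|u|\,|t-t'|^{1/2}. \tag{6}
$$

### 3.1 Rescaling a binomial

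We need to convert a binomial count from one sample size to another, with an error that is linear in the *signed* change of size. We smooth the count with uniform noise, as in Carter (2002), and then rescale it.

Consider a single cell with $\mu\in[\epsilon,1-\epsilon]$. Let $b_m$ be the ${\rm Bin}(m,\mu)$ mass function, and put $\sigma^2=m\mu(1-\mu)$ and $v=(s-m\mu)/\sigma$. Suppose that we observe $\tilde S\sim{\rm Bin}(\tilde m,\mu)$, where $\tilde m=(1+u)m$ and $|u|\le\frac12$. With $U$ independent and uniform on $(-\frac12,\frac12)$, and $[\cdot]$ denoting the nearest integer, set $S^*=[(\tilde S+U)/(1+u)]$. We claim that
$$
\sum_{s\in\mathbb Z}\Big|P(S^*=s)-b_m(s)\Big\{1+\frac u2(1-v^2)\Big\}\Big|\le C\Big(u^2+\frac1m\Big). \tag{7}
$$

The local Edgeworth expansion (Petrov, 1975, Chapter VII), which here follows uniformly in $\mu$ from Stirling's formula, states that
$$
\sum_{s\in\mathbb Z}(1+v^2)|b_m(s)-f_m(s)|\le\frac Cm,\qquad f_m(s)=\frac{\phi(v)}{\sigma}\Big\{1+\frac{1-2\mu}{6\sigma}(v^3-3v)\Big\}.
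$$
Let $I_s$ be the interval of length $1+u$ centred at $y_s=(1+u)s$. Then $P(S^*=s)=\int_{I_s}b_{\tilde m}([y])\,dy$. The intervals partition the line, so replacing $b_{\tilde m}$ by $f_{\tilde m}$ costs $C/m$ in total.

Next we expand $f_{\tilde m}([y])$ around $y_s$. The function $[y]-y$ has period 1 and mean 0, so
$$
\Big|\int_{I_s}([y]-y_s)\,dy\Big|=\Big|\int_{I_s}([y]-y)\,dy\Big|\le\frac{|u|}2 .
$$
Also $\sum_s|f'_{\tilde m}(y_s)|\le C/\sqrt m$ and $\sum_s\sup_{|y-y_s|\le2}|f''_{\tilde m}(y)|\le C/m$. Up to a total error of $C(|u|/\sqrt m+1/m)$, we may therefore replace $P(S^*=s)$ by
$$
(1+u)f_{\tilde m}(y_s)=\frac{\sqrt{1+u}\,\phi(\tilde v)}{\sigma}\Big\{1+\frac{1-2\mu}{6\sigma\sqrt{1+u}}(\tilde v^3-3\tilde v)\Big\},\qquad\tilde v=\sqrt{1+u}\,v .
$$
Expanding in $u$, this equals $f_m(s)\{1+\frac u2(1-v^2)\}$ with an error of at most $C(u^2+|u|/\sigma)e^{-v^2/8}/\sigma$. Summing over $s$ and using $|u|/\sqrt m\le u^2+1/m$ gives (7).

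### 3.2 The upper bound

Fix a problem with finitely many actions, and a vector $n$ with all $n_z\ge\epsilon N/2$. Draw $\theta$ from its posterior given $n$. For any vector $m$ of non-negative integers, let $F(m)$ be the best expected payoff from observing independent counts $S_j\sim{\rm Bin}(m_j,\mu_j)$.

The function $F$ is non-decreasing, since observations can be discarded. It does not depend on the design, and the value of a design given $n$ is $E[F(m)\mid n]$. We call $m$ *central* if every ratio $m_{xz}/(\xi_xn_z)$ lies in $[\frac12,2]$. All the bounds in this subsection are uniform over problems.

**A supporting plane.** For central $m$, let $Q\in[0,1]$ be the payoff obtained by an optimal rule, and let $v_j$ be the standardised counts. Define
$$
\beta_j(m)=\tfrac12E[Q(1-v_j^2)],
$$
so that $|\beta_j(m)|\le1$. For any $\tilde m$, with $u_j=\tilde m_j/m_j-1$, we have
$$
F(\tilde m)\ge F(m)+\beta(m)\cdot u-C\Big(|u|^2+\frac1N\Big). \tag{8}
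$$
If all $|u_j|\le\frac12$, we convert each count from size $\tilde m_j$ to size $m_j$ and apply the rule that is optimal for $m$, acting arbitrarily if a count is out of range. Multiplying the expansions (7) over the cells then gives (8). If some $|u_j|>\frac12$, the right side of (8) is negative once $C$ is large enough.

**Its slope.** The central limit theorem holds uniformly in $\mu$, and the $v_j$ have bounded fourth moments. We can therefore couple $v$ with a standard normal $G$ so that $E|v_j^2-G_j^2|=o(1)$. Using $f(G)=E[Q\mid G]$ in (5) gives
$$
\beta(m)\cdot u^+\le c_{F(m)}(u)+o(1)|u|\qquad\text{for all }u .
$$
Now lower $m_j$ by $\lceil\sqrt N\rceil$ in (8). As $F$ is non-decreasing, this shows that $\beta_j(m)\ge-C/\sqrt N$. We may thus replace $u^+$ by $u$ on the left of the last display. Since $c_t$ is the support function of $K_t$,
$$
{\rm dist}\big(\beta(m),K_{F(m)}\big)=o(1). \tag{9}
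$$

**The local shape.** We now restrict to allocations with $m_{0z}+m_{1z}=n_z$, indexed by $w$. Let $m^0$ be one closest to $w=0$, and put
$$
t=F(m^0),\qquad \bar F(w)=\sqrt N\{F(m)-t\}.
$$
Applying (8) in both directions between $m$ and $m^0$ shows that $|\bar F(w)|\le C(1+|w|)$ for central $m$. The same bound holds for all other $m$, because then $|w|\ge\sqrt N/2$.

Fix $B\ge1$. For $|w|\le B$ we have $F(m)=t+O(N^{-1/2})$. By (6) and (9) there is a vector $\hat\beta(w)\in K_t$ within $o(1)$ of $\beta(m)$. For two allocations in this ball, $\sqrt Nu=\tilde w-w+o(1)$, so (8) becomes
$$
\bar F(\tilde w)\ge\bar F(w)+\hat\beta(w)\cdot(\tilde w-w)-o(1).
$$
Hence the function
$$
h(\tilde w)=\max_{|w|\le B}\{\bar F(w)+\hat\beta(w)\cdot(\tilde w-w)\},
$$
where the maximum is over allocations, lies in $\mathcal H_t$ and is within $o(1)$ of $\bar F$ at every allocation in the ball. It is Lipschitz and is $o(1)$ at $m^0$. For large $N$ it therefore satisfies $|h(w)|\le C(1+|w|)$, with $C$ independent of $B$.

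Let $W$ and $W'$ be the imbalances of $\mathcal D$ and $\mathcal D'$. Conditionally on $n$ we obtain
$$
E[\bar F(JW')]-E[\bar F(JW)]\le d\big(\mathcal L(W),\mathcal L(W')\big)+o(1)+CE\big[|W|1_{|JW|>B}\big]+CE\big[|W'|1_{|JW'|>B}\big].
$$
Under any prior on $\Theta$, the vector $n/N$ is within $N^{-1/4}$ of $\{p:p_z\ge\epsilon\}$ except with probability $o(1/N)$. Regularity makes $W$ and $W'$ uniformly integrable over such $n$. Averaging over $n$, and letting first $N$ and then $B$ tend to infinity, gives the upper bound in (2).

### 3.3 The lower bound

**The prior.** Take $\theta^\circ=(p^\circ,\mu^\circ)$ in the interior of $\Theta$, and put $L=N^{1/4}$. Independently, let
$$
p\sim{\rm Dirichlet}(Lp^\circ),\qquad\mu_j\sim{\rm Beta}\big(L\mu_j^\circ,L(1-\mu_j^\circ)\big). \tag{10}
$$
The mass outside $\Theta$ is exponentially small in $L$. Conditioning on $\Theta$ changes every value by $o(1/N)$, so we may work with (10) itself.

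The posterior components are again independent. The posterior of $p$ has mean $n/N+O(L/N)$ and variances $O(1/N)$. That of $\mu_j$ is ${\rm Beta}(\nu_jy_j,\nu_j(1-y_j))$, where
$$
\nu_j=m_j+L,\qquad y_j=(S_j+L\mu_j^\circ)/\nu_j .
$$
Outside an event of probability $o(1/N)$, which we discard, all $n_z\ge\epsilon N/2$, and all $y_j\in[\epsilon/2,1-\epsilon/2]$ whenever $m$ is central.

**The posterior.** Let $g$ be either the identity or $g(\mu)=2\arcsin\sqrt\mu$. Dropping the index $j$, define
$$
H=\frac{\sqrt\nu\,\{g(\mu)-g(y)\}}{g'(y)\sqrt{y(1-y)}} .
$$
Uniformly in $y$, the density of $H$ is
$$
\phi(v)\big\{1+\nu^{-1/2}P_1(v)+\nu^{-1}P_2(v)\big\}+O(\nu^{-3/2})\quad\text{in }L^1, \tag{11}
$$
where the polynomial $P_1$ is odd, $P_2$ is even, and their coefficients are continuous in $y$.

This is Laplace's expansion. The Beta density is proportional to $e^{-\nu{\rm KL}(y\|\mu)}/\{\mu(1-\mu)\}$, with ${\rm KL}$ the Bernoulli divergence. The density of $H$ is therefore proportional to $a(v/\sqrt\nu)\exp\{-\nu\ell(v/\sqrt\nu)\}$, for smooth functions with $a(0)=1$ and $\ell(s)=s^2/2+O(s^3)$. Taylor expansion gives (11) on $|v|\le\log\nu$. The remaining mass is smaller than any power of $1/\nu$, because ${\rm KL}(y\|\mu)\ge2(y-\mu)^2$.

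**The problem.** Let $h(w)=\max_l(\alpha_l+\beta_l\cdot w)$ belong to $\mathcal H_t$. Adding a constant, we may assume that all $\alpha_l\ge0$. By approximation, we may assume that each $\beta_l$ is a finite convex combination of $0$ and vectors $\beta(A)$ with $\gamma(A)=t$. Let $f_l$ be the same combination of the constant $t$ and the indicators $1_A$.

An action consists of an index $l$ and a point $a\in\mathbb R^{2k}$. With $g(\mu)=2\arcsin\sqrt\mu$, its payoff is
$$
f_l(v)+\frac{\alpha_l}{\sqrt N},\qquad v_{xz}=\sqrt{N\xi_xp_z}\,\{g(\mu_{xz})-a_{xz}\}.
$$
In other words, we choose the shape of a confidence region after seeing the data, and then choose its centre. Dividing by $1+\max_l\alpha_l/\sqrt N$ brings the payoff into $[0,1]$ and does not affect the limiting difference between designs.

**Its value.** Suppose that $m$ is central, and condition on the data and on $p$. Put $r_{xz}=\nu_{xz}/(N\xi_xp_z)$ and $a'_j=\sqrt{\nu_j}\{a_j-g(y_j)\}$. Then $v\in A$ exactly when $H\in a'+A_r$, where $A_r$ is $A$ with its axes stretched by the $\sqrt{r_j}$.

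By (11), the law of the vector $H$ is $\gamma+N^{-1/2}\rho+O(1/N)$ in total variation. Here $\rho$ is an odd signed measure with bounded density and bounded variation, so $\rho(A_r)=0$. Uniformly for $r$ in compact subsets of $(0,\infty)^{2k}$, we claim that
$$
\sup_{a'}P(H\in a'+A_r)=\Gamma_A(r)+o(N^{-1/2}), \tag{12}
$$
with the right side attained at $a'=0$.

To see this, recall that $\gamma(a'+A_r)<\gamma(A_r)$ for $a'\ne0$ (Anderson, 1955). For $|a'|\ge\eta>0$ the gap is bounded below by compactness, so it eventually exceeds the contribution of $\rho$. For $|a'|<\eta$ we have $|\rho(a'+A_r)|\le C\eta$. Letting $\eta\to0$ proves (12).

The choice $a'=0$ depends on neither $p$ nor $A$, so we can average (12) over the posterior of $p$. The function $\Gamma_A$ is smooth and $L/N=o(N^{-1/2})$. Taylor's theorem and Chebyshev's inequality then show that the average is
$$
\Gamma_A\big(\mathbf 1+w/\sqrt N\big)+o(N^{-1/2}).
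$$
It follows that
$$
\sqrt N\{\text{best posterior payoff}-t\}=h(w)+o(1)+O\big(|w|^2/\sqrt N\big).
$$
The left side is bounded in absolute value by $C(1+|w|)$, whether or not $m$ is central. Under (10), $n/N\to p^\circ$ in probability, so regularity gives
$$
\sqrt N\{{\rm val}(\mathcal D)-t\}\to E[h(JW)],\qquad W\sim\Lambda_{p^\circ}.
$$
The same holds for $\mathcal D'$. Subtracting, and taking the supremum over $h$, $t$ and $p^\circ$, gives the lower bound in (2). Boundary values of $p^\circ$ are covered by continuity.

**The convex order.** Every function $h\circ J$ is convex, so $\Lambda'\le_{\rm cx}\Lambda$ implies $d(\Lambda,\Lambda')=0$.

Conversely, for $W\ne0$ the vector $JW$ has a positive entry, so $c_{1/2}(JW)>0$. The convex set $J^\top K_{1/2}$ therefore contains a neighbourhood of the origin. Every maximum of finitely many affine functions on $\mathbb R^k$ is then a positive multiple of some $h\circ J$ with $h\in\mathcal H_{1/2}$. Every convex function is an increasing limit of such maxima, so $d(\Lambda,\Lambda')=0$ implies $\Lambda'\le_{\rm cx}\Lambda$. This completes the proof of Theorem 1.

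### 3.4 Random and fixed $X$

**The constant.** By (1), we can couple the limits as $W_{\rm ran}=W_{\rm fix}+\zeta\mathbf 1$, where $\zeta\sim\mathcal N(0,\xi(1-\xi))$ is independent of $W_{\rm fix}$. Since $\frac12E[(k-\chi_k^2)^+]=\kappa_k$, Equation (5) gives for every $h\in\mathcal H_t$
$$
h(JW_{\rm ran})-h(JW_{\rm fix})\le c_t(\zeta J\mathbf 1)\le\kappa_k\Big(\frac{\zeta^+}{\xi}+\frac{\zeta^-}{1-\xi}\Big). \tag{13}
$$
For equality, take $p$ uniform, so that $\sum_zW_{{\rm fix},z}=0$. Take also $t=P(\chi^2_k\le k)$ and
$$
h(w)=\frac{\kappa_k}{k}\max\Big\{\sum_zw_{1z},\ \sum_zw_{0z}\Big\}.
$$
Its two gradients lie in $K_t$, as they come from the cylinders $\{\sum_zv_{xz}^2\le k\}$ for $x=0,1$. Finally $E[\zeta^\pm]=\sqrt{\xi(1-\xi)/(2\pi)}$, so taking expectations in (13) proves (3).

The extremal problem is thus to pick one arm after the trial and give a confidence region for its outcome probabilities.

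**The other direction.** Given $n$, draw $m$ from the fixed design and, independently, $\tilde N\sim{\rm Bin}(N,\xi)$. Switch $|\tilde N-\xi N|$ randomly chosen units from the appropriate arm, so that $\tilde N$ are treated. The resulting allocation $\tilde m$ follows the random design.

With $\bar e=E[(\tilde N-\xi N)^+]=E[(\tilde N-\xi N)^-]\le\sqrt N$, we have
$$
E[\tilde m_{1z}-m_{1z}\mid m]=\bar e\Big(\frac{m_{0z}}{(1-\xi)N}-\frac{m_{1z}}{\xi N}\Big)=-\frac{\bar e\,n_zW_z}{\xi(1-\xi)N^{3/2}} .
$$
Except with exponentially small probability, all $n_z\ge\epsilon N/2$ and $m$ is central. In (8) we then have
$$
|E[u\mid m]|\le C|W|/N,\qquad E[|u|^2\mid m]\le C/N .
$$
As $E|W|$ is bounded, averaging (8) gives ${\rm val}(\mathcal D_{\rm ran})\ge{\rm val}(\mathcal D_{\rm fix})-C/N$ in every problem. This is the upper bound in (4).

### 3.5 Estimating the causal effect

Both orders in Theorem 2 already arise for the causal effect $\tau=\sum_zp_z(\mu_{1z}-\mu_{0z})$. We fix $p=p^\circ$ and keep the prior (10) for $\mu$. For a constant $\omega>0$, an estimate $a$ receives the payoff
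$$
\tfrac12\big\{1+\cos\big(\omega\sqrt N(a-\tau)\big)\big\},
$$
which corresponds to a bounded version of squared error. We write
$$
\Psi(\mu,\pi)=\exp\Big\{-\frac{\omega^2}2\sum_{x,z}\frac{p_z^2\mu_{xz}(1-\mu_{xz})}{\pi_{xz}}\Big\},\qquad\pi_j=\frac{\nu_j}N,\qquad\pi^\circ_{xz}=\xi_xp_z .
$$
For $k=2$ and no interaction, the sum in the exponent at $\pi^\circ$ equals $N$ times the covariance $C[R,M]$ for fixed $X$ in Kuipers and Moffa (2025).

Raising the treated fraction by $\eta$ at every level turns $\Psi(\mu^\circ,\pi^\circ)$ into
$$
\psi(\eta)=\exp\Big\{-\frac{\omega^2}2\Big(\frac{\sigma_1^2}{\xi+\eta}+\frac{\sigma_0^2}{1-\xi-\eta}\Big)\Big\},\qquad\sigma_x^2=\sum_zp_z\mu^\circ_{xz}(1-\mu^\circ_{xz}).
$$
Under the random and fixed designs we may assume that $m$ is central, at a cost of $o(1/N)$. Under both, $(y,\pi)\to(\mu^\circ,\pi^\circ)$ in probability.

**When an estimate must be given.** The best posterior payoff is $(1+|\chi|)/2$, where $\chi=E[e^{i\omega\sqrt N\tau}\mid\text{data}]$. This factorises over the cells, and we apply (11) with $g$ the identity. After removing the phase due to $y_j$, the odd term contributes an imaginary amount to each factor. It therefore affects the modulus only at order $1/N$, and
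$$
|\chi|=\Psi(y,\pi)+\frac{Q_1(y,\pi)}N+O(N^{-3/2}) \tag{14}
$$
with $Q_1$ continuous.

Taylor expansion around the posterior mean $y$ gives an expression of the same form for $E[\Psi(\mu,\pi)\mid\text{data}]$, with another continuous function in place of $Q_1$. Hence
$$
E|\chi|=E[\Psi(\mu,\pi)]+\frac{c_0}N+o(1/N),
$$
with the same constant $c_0$ for both designs.

Given $n$, the imbalance is independent of $\mu$, has mean zero and has bounded third absolute moments. We expand $\Psi(\mu,\pi)$ to second order in $W/\sqrt N$. The constant term is common to the two designs and the linear term has mean zero. By (1), the quadratic terms give
$$
{\rm val}(\mathcal D_{\rm fix})-{\rm val}(\mathcal D_{\rm ran})=-\frac{\xi(1-\xi)\psi''(0)}{4N}+o(1/N).
$$
The bracket in the exponent of $\psi$ has a positive second derivative, so $\psi''(0)<0$ for small $\omega$. This proves the lower bound in (4) and completes the proof of Theorem 2.

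**When we may abstain.** Now add one action, abstaining, with payoff $\{1+\Psi(\mu,\pi^\circ)\}/2$. This is the limiting expected payoff of an efficient estimator. Its posterior mean is $\{1+\Psi(y,\pi^\circ)\}/2+O(1/N)$, so (14) gives
$$
{\rm val}(\mathcal D)=\tfrac12\{1+E[\Psi(\mu,\pi^\circ)]\}+\tfrac12E\big[\{\Psi(y,\pi)-\Psi(y,\pi^\circ)\}^+\big]+O(1/N).
$$
The first term does not depend on the design.

In the second, $\sqrt N\{\Psi(y,\pi)-\Psi(y,\pi^\circ)\}$ is uniformly integrable. To leading order it is linear in $(n-Np)/\sqrt N$ and $W$, which are asymptotically independent and centred normal. By (1), its limiting variances satisfy
$$
s_{\rm ran}^2=s_{\rm fix}^2+\xi(1-\xi)\psi'(0)^2 .
$$
Therefore
$$
{\rm val}(\mathcal D_{\rm ran})-{\rm val}(\mathcal D_{\rm fix})=\frac{s_{\rm ran}-s_{\rm fix}}{2\sqrt{2\pi N}}+o(N^{-1/2}).
$$
The leading term is positive unless $\xi/(1-\xi)=\sigma_1/\sigma_0$, which is the Neyman allocation. For example, the parameters of the numerical checks in Kuipers and Moffa (2025) have $\xi=\frac13$, $\sigma_1^2=\frac16$ and $\sigma_0^2=\frac{23}{108}$. For these values and small $\omega$, the option to abstain reverses the ranking of the designs and widens the gap by a factor of order $\sqrt N$.

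## 4. Conclusions

For regular designs with a common target, and probabilities bounded away from 0 and 1, the comparison of experiments at order $N^{-1/2}$ is exactly the convex order of the limiting imbalances. In that order
$$
\text{stratified}\ <\ \text{rerandomised}\ <\ \text{fixed}\ <\ \text{random}.
$$
Here stratification has limit $W=0$. Rerandomisation with a fixed Mahalanobis threshold (Morgan and Rubin, 2012) conditions the limit of the fixed design on its standardised radius being small. This lowers it in the convex order, since spherical averages of convex functions are non-decreasing in the radius. Each design in the list can thus reproduce those before it with error $o(N^{-1/2})$, while none can reproduce a later one that accurately.

The gain comes from acting on the precision that was actually achieved, which is the point of conditioning in Cox (1958). That the value of information need not be concave was observed by Radner and Stiglitz (1984). For any single problem some deterministic allocation is optimal (Kasy, 2016), and the problems attaining (2) change with $N$. Our results therefore describe what a design guarantees when the use of the data is left open. We have not determined the constant in (4), and designs which respond to outcomes are not covered.

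## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant. On the statistical complexity of sample amplification. *arXiv:2201.04315*, 2022.

V. E. Bening. Calculation of the asymptotic deficiency of some statistical procedures based on samples with random sizes. *Informatics and its Applications*, 10(4):34–45, 2016.

A. V. Carter. Deficiency distance between multinomial and multivariate normal experiments. *Annals of Statistics*, 30:708–730, 2002.

D. R. Cox. Some problems connected with statistical inference. *Annals of Mathematical Statistics*, 29:357–372, 1958.

N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis*, 273:3327–3405, 2017.

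J. Helgeland. Additional observations and statistical information in the case of 1-parameter exponential distributions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 59:77–100, 1982.

P. Hull. Robust experimental design and estimation with bounded potential outcomes. *arXiv:2608.09812*, 2026.

M. Kasy. Why experimenters might not always want to randomize, and what they could do instead. *Political Analysis*, 24:324–338, 2016.

J. Kuipers and G. Moffa. The variance of causal effect estimators for binary v-structures. *Journal of Causal Inference*, 10:90–105, 2022.

J. Kuipers and G. Moffa. The covariance of causal effect estimators for binary v-structures. *arXiv:2503.14242*, 2025.

L. Le Cam. Sufficiency and approximate sufficiency. *Annals of Mathematical Statistics*, 35:1419–1455, 1964.

L. Le Cam. On the information contained in additional observations. *Annals of Statistics*, 2:630–649, 1974.

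E. Mammen. The statistical information contained in additional observations. *Annals of Statistics*, 14:665–678, 1986.

L. W. Miratrix, J. S. Sekhon, and B. Yu. Adjusting treatment effect estimates by post-stratification in randomized experiments. *Journal of the Royal Statistical Society B*, 75:369–396, 2013.

K. L. Morgan and D. B. Rubin. Rerandomization to improve covariate balance in experiments. *Annals of Statistics*, 40:1263–1282, 2012.

V. V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

R. Radner and J. E. Stiglitz. A nonconcavity in the value of information. In *Bayesian Models in Economic Theory*, pages 33–52. Elsevier, 1984.

T. Sudijono, E. Dobriban, and E. Tchetgen Tchetgen. Sharp minimax theory for randomized experiments. *arXiv:2608.13822*, 2026.

E. Torgersen. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.

## Appendix A. The deficiency when $Y$ is rare

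Here we show that the bound on the outcome probabilities cannot be dropped. If the $\mu_j$ may take any value in $[0,1]$, then
$$
\liminf_{N\to\infty}\sqrt N\,\delta(\mathcal D_{\rm ran},\mathcal D_{\rm fix})>0 . \tag{15}
$$
The cause is the discreteness of the counts, which matters when about $\sqrt N$ events are expected.

### A.1 A testing problem

Put $m_0=\xi N$, $\lambda=\lfloor\sqrt N\rfloor$, $q=\lambda/m_0$ and $\rho=\lambda^{-1/2}$. Define $q'$ by ${\rm logit}\,q'={\rm logit}\,q+\rho$. We fix $p$ and the control probabilities, and let the $\mu_{1z}$ either all equal $q$, with prior probability $\varpi$, or all equal $q'$. The payoff is 1 for naming the correct case and 0 otherwise.

With $m$ treated units and $s$ events among them, the posterior odds of $q'$ are $e^{\rho(s-T_m)}$, where
$$
T_m=m\bar q-\frac1\rho\log\frac{1-\varpi}{\varpi},\qquad\bar q=\frac{\log\{1+q(e^\rho-1)\}}{\rho}=q\Big\{1+\frac\rho2+O(\rho^2)\Big\}.
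$$
We choose $\varpi$ so that $T_{m_0}=\lambda+\frac12$. Then $\varpi\to\varpi_\infty=1/(1+\sqrt e)$.

Let $F(m)$ be the value with $m$ treated units, and let $b_m$ be the ${\rm Bin}(m,q)$ mass function. One more observation has value only when its two outcomes lead to different decisions. This requires the current count to be $s=\lfloor T_{m+1}\rfloor$. Writing $y=T_{m+1}-s$, and using $a^++b^+-(a+b)^+=\min(a,-b)$ for $a\ge0\ge b$, we obtain
$$
F(m+1)-F(m)=\varpi\,b_m(s)\min\big\{q(e^{\rho(1-y)}-1),\ (1-q)(1-e^{-\rho y})\big\}. \tag{16}
$$

### A.2 Asymptotics

For $m\ge m_0/2$ we have $b_m(s)\le C/\sqrt\lambda$, so (16) is at most $C\bar q/\lambda$.

For $m-m_0=O(\sqrt N)$, both $s$ and $mq$ equal $\lambda+O(1)$, so $b_m(s)\sim(2\pi\lambda)^{-1/2}$. For large $N$ the first term in the minimum is the smaller whenever $y\ge2q$, which excludes only $O(1)$ values of $m$ in this range. For the remaining values, (16) equals
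$$
\frac{\varpi_\infty}{\sqrt{2\pi}}\,\frac{\bar q}{\lambda}\,\{1-y+o(1)\}.
$$
Put $v=(m-m_0)\bar q$. Adding the increments gives a Riemann sum, so uniformly for bounded $v$,
$$
\lambda\{F(m)-F(m_0)\}=\frac{\varpi_\infty}{\sqrt{2\pi}}\int_0^v\big(\tfrac12-r+[r]\big)\,dr+o(1)=\frac{\varpi_\infty}{2\sqrt{2\pi}}\big\{v-(v-[v])^2\big\}+o(1).
$$

Under the random design, $v$ converges in law to $V\sim\mathcal N(0,(1-\xi)/\xi)$ and has a bounded second moment. The left side above is at most $C|v|$ in absolute value, except on the exponentially unlikely event $m<m_0/2$. Taking expectations gives
$$
\sqrt N\{{\rm val}(\mathcal D_{\rm fix})-{\rm val}(\mathcal D_{\rm ran})\}\to\frac{\varpi_\infty}{2\sqrt{2\pi}}\,E\big[(V-[V])^2\big]>0,
$$
which proves (15).
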